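# Iterative Solution of the Functional Equations of Markov Renewal Programming with Doubly Logarithmic Dependence on the Holding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the functional equations

$$v_i^*=\max_k\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N,$$

of a finite undiscounted Markov renewal program have a solution. We give an iterative scheme which satisfies them to within $\varepsilon$ after $O\big((1+H/\varepsilon)\log\log 4\kappa\big)$ sweeps through the data. Here $H$ is the span of the initial error and $\kappa$ is the ratio of the largest to the smallest mean holding time. Schweitzer's scheme and its anchored accelerations can require order $\kappa H/\varepsilon$ sweeps. For $H\ge28\varepsilon$ and unrestricted $N$, the new bound is best possible, up to a constant factor, among deterministic procedures which learn the transition probabilities only by performing the above maximizations at trial values of $g$ and $v$.

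## 1. INTRODUCTION

This paper concerns the amount of work needed to solve the equations of undiscounted Markov renewal programming [1, 2] by successive approximations. Put

$$F_g(v)_i=\max_{k\in\alpha_i}\Big[q_i^k-gT_i^k+\sum_{j=1}^N P_{ij}^k v_j\Big],\qquad 1\le i\le N. \tag{1}$$

The equations are then

$$v^*=F_{g^*}(v^*). \tag{2}$$

State $i$ offers a finite set $\alpha_i$ of alternatives. Alternative $k$ has mean reward $q_i^k$, mean holding time $T_i^k>0$, and transition probabilities $P_{ij}^k$. A policy $A$ selects one alternative in each state and has data $q^A,T^A,P^A$.

Our only standing assumption is that Eq. (2) has a solution. This holds, for example, if the program is *unichain*, meaning that every $P^A$ has a single subchain [2]. The scalar $g^*$ is unique and is the maximal gain rate (see Section 7). The vector $v^*$ need not be unique, even up to a constant.

Write $\|x\|=\max_i|x_i|$ and $\operatorname{sp}x=\max_ix_i-\min_ix_i$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. A pair $(g,v)$ is an *$\varepsilon$-solution* if

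$$\|F_g(v)-v\|\le\varepsilon .$$

Work is measured in *sweeps*. A sweep is one pass through the data, such as one evaluation of (1). For a starting vector $u$ and any solution $v^*$, put

$$H=\operatorname{sp}(v^*-u),\qquad \kappa=T_{\max}/T_{\min},$$

where $T_{\max}$ and $T_{\min}$ are the extreme values of $T_i^k$.

The standard method, due to Schweitzer [2], converts the program into a Markov decision process with a short time step. Combined with the accelerated iteration of Lee and Ryu [7], it gives an $\varepsilon$-solution in $O(1+\kappa H/\varepsilon)$ sweeps. We show that the factor $\kappa$ is really present in this approach (Section 3). We then replace it by a factor of order $\log\log4\kappa$ (Theorem 1), and obtain geometric convergence to a solution by restarting (Theorem 2).

The double logarithm cannot be removed. Theorem 3 gives a matching lower bound for deterministic procedures based on the maximization (1), when $H\ge28\varepsilon$ and $N$ is unrestricted. Theorem 4 shows that some growth with $\kappa$ is unavoidable for deterministic procedures even if a sweep reports every sum $\sum_jP_{ij}^kv_j$.

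## 2. SCHWEITZER'S ITERATIVE SCHEME

Extending White's method [3] for the Markov case, Schweitzer [2] iterates the map

$$S(v)_i=v_i+\tau\max_{k\in\alpha_i}\Big[q_i^k+\sum_jP_{ij}^kv_j-v_i\Big]\Big/T_i^k, \tag{3}$$

subtracting a constant at each step so that $v_N=0$. He proves convergence for unichain programs provided that

$$0<\tau,\qquad (1-P_{ii}^k)\,\tau/T_i^k<1\quad\text{for all }i,k, \tag{4}$$

and shows that (4) cannot in general be relaxed. The chain assumption was later weakened by Platzman [4] and by Schweitzer and Federgruen [5, 6]. Their results give convergence, at an asymptotically geometric rate, whenever (2) is solvable. Asynchronous stochastic versions are treated in [10].

Explicit rates are more recent. For a Markov decision process with constant maximal gain, Lee and Ryu [7, Corollary 2] show that $n$ steps of the anchored iteration leave a Bellman error of at most $8\|u-v^*\|/(n+1)$. Apply this to (3) with $\tau=T_{\min}$, and center $v^*-u$ by adding a constant. The iterates

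$$v(n)=\frac{2}{n+2}\,u+\frac{n}{n+2}\,S(v(n-1))$$

then satisfy

$$\|F_{g^*}(v(n))-v(n)\|\le 4\kappa H/(n+1). \tag{5}$$

For $\kappa=1$, the order $1/n$ is optimal among methods obeying a linear span condition [7, Theorem 3]. Zurek and Chen attain this order for multichain Markov decision processes [8], and obtain explicit geometric rates in the weakly communicating case by restarting [9].

A second line of work treats $g$ as a parameter in a total-reward problem, using a state recurrent under all policies [11, 12]. Simple bisection on this parameter, from the natural range $H/T_{\min}$ down to the accuracy $\varepsilon/T_{\max}$, calls for about $\log_2(\kappa H/\varepsilon)$ such problems.

## 3. ACCELERATION OF SCHWEITZER'S SCHEME

Better averaging cannot remove the factor $\kappa$ from (5). Consider any scheme in which $v(0)=0$ and $v(n+1)$ is, up to an additive constant, a convex combination of the vectors $v(t)$ and $S(v(t))$, $t\le n$. This covers Schweitzer's scheme and its anchored and restarted forms.

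Take a unichain program with one alternative per state. State $0$ is absorbing, and state $i$ moves to $i-1$ for $1\le i\le L$, where $L>\kappa H/\varepsilon$. These states have holding time $\kappa$. One further state moves to $0$ with holding time $1$, which forces $\tau\le1$. The only nonzero reward is $q_1=H$. Then $g^*=0$ and $\operatorname{sp}v^*=H$.

Put $\rho_0(v)=0$ and $\rho_i(v)=q_i+v_{i-1}-v_i$ for $1\le i\le L$. From (3),

$$\rho_i(S(v))=(1-\tau/\kappa)\rho_i(v)+(\tau/\kappa)\rho_{i-1}(v).$$

By induction, for $n<L$ the vector $\rho(v(n))/H$ is a probability distribution on $\{1,\dots,n+1\}$ with mean at most $1+n/\kappa$.

If $(g,v(n))$ is an $\varepsilon$-solution, state $0$ gives $|g|\kappa\le\varepsilon$, so every $\rho_i(v(n))\le2\varepsilon$. A distribution on the positive integers with no mass exceeding $\eta$ has mean at least $(1+1/\eta)/2$. Hence

$$n\ge\kappa\Big(\frac{H}{4\varepsilon}-\frac12\Big).$$

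We therefore abandon the time step and work with $F_g$ itself.

## 4. PROPOSED ITERATIVE SCHEME

Replacing $q_i^k$ by $q_i^k+\sum_jP_{ij}^ku_j-u_i$, and $v$ by $v-u$, we may take $u=0$. Define

$$b=b(\kappa)=\big\lceil\log_2\log_{3/2}(4\kappa)\big\rceil. \tag{6}$$

Thus $b\ge2$ always, and $b\le6$ for $\kappa\le10^{10}$. For a trial value $g$, let

$$w(0)=0,\qquad w(t+1)=\max\{0,F_g(w(t))\},\qquad \Phi_n(g)=\max_iw(n)_i, \tag{7}$$

where the first maximum is componentwise. The function $\Phi_n$ is nonincreasing in $g$, and one value of it costs $n$ sweeps.

A *run of length $M$*, where $M$ is a power of $2$, uses the level $h=M\varepsilon/16$ and has three steps.

*Step 1.* Set $g=\max_{i,k}(q_i^k-h)/T_i^k$.

*Step 2.* For $n=1,2,4,\dots,M/2$ in turn (omit this step if $M=1$), put

$$s_0=0,\qquad s_l=\Big(\frac32\Big)^l\frac{h}{nT_{\max}}\quad(1\le l\le2^b-1). \tag{8}$$

Find the least $l<2^b-1$ with $\Phi_{2n}(g+s_l)\le4h$, taking $l=2^b-1$ if there is none. Bisection on $l$ does this with $b$ values of $\Phi_{2n}$. Replace $g$ by $g+s_l$.

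*Step 3.* With $g$ now fixed, compute

$$x(0)=0,\qquad x(t)=\frac{t}{t+2}\,F_g(x(t-1)),\quad 1\le t\le M. \tag{9}$$

The run *succeeds* if $(g,x(M-1))$ is an $\varepsilon$-solution and $\|x(M-1)\|\le4h$.

The scheme makes runs of lengths $1,2,4,\dots$ and returns the pair from the first successful run. It does not require knowledge of $H$, and apart from the data it stores only a few $N$-vectors.

**Theorem 1.** *Suppose that Eq. (2) has a solution $(g^*,v^*)$. Let $u$ be any starting vector, let $H=\operatorname{sp}(v^*-u)$, and let $\varepsilon>0$. The scheme returns an $\varepsilon$-solution $(g,v)$ with $\|v-u\|\le8H$ after at most*

$$(2b+1)\max\{1,\;64H/\varepsilon\} \tag{10}$$

*sweeps.*

The constants have not been optimized. The coefficient $64(2b+1)$ is smaller than the coefficient $4\kappa$ in (5) for every $\kappa>176$.

To approach an exact solution, apply the scheme in *stages* $r=0,1,2,\dots$ with tolerances $\varepsilon_r=2^{-r}\varepsilon_0$. Each stage starts from the vector returned by the preceding one. Let $(g^{(r)},v^{(r)})$ be the output of stage $r$.

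**Theorem 2.** *Suppose that Eq. (2) has a solution.*

*(a) The pairs $(g^{(r)},v^{(r)})$ converge to a solution with error $O(2^{-r})$, and the number of sweeps per stage is bounded. The constants here may depend on the program and the start.*

*(b) Suppose also that every $P^A$ is irreducible, and that under every policy the mean number of transitions from any state to any other is at most $D$, where $D\ge1$. Then $\operatorname{sp}(v^{(r)}-v^*)\le D\varepsilon_r$, and each stage $r\ge1$ takes at most $128(2b+1)D$ sweeps.*

The number $D$ depends only on the transition probabilities. In case (b), therefore, the holding times enter the bound on the cost of a stage only through $b$.

## 5. PROOF OF CONVERGENCE

The map $F_g$ is monotone and satisfies $F_g(v+c)=F_g(v)+c$ for scalars $c$. Hence it is nonexpansive in $\|\cdot\|$. It is also nonincreasing in $g$. With $u=0$, the vectors

$$v^-=v^*-\max_iv_i^*,\qquad v^+=v^*-\min_iv_i^*$$

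are fixed points of $F_{g^*}$, and $-H\le v^-\le0\le v^+\le H$.

**Lemma 1.** *The function $\Phi_n$ is convex, and $\Phi_{2n}\le2\Phi_n$. For $d\ge0$,*

$$nd\,T_{\min}\le\Phi_n(g^*-d)\le H+nd\,T_{\max}. \tag{11}$$

*Proof.* Maxima and nonnegative linear combinations preserve convexity. By induction each $w(t)_i$ is convex in $g$, and so is $\Phi_n$.

The map $G(x)=\max\{0,F_g(x)\}$ is monotone, and $G(x+c)\le G(x)+c$ for $c\ge0$. Since $0\le w(n)\le\Phi_n(g)$,

$$w(2n)=G^n(w(n))\le G^n(0)+\Phi_n(g)\le2\Phi_n(g).$$

For $g=g^*-d$, induction on $t$ gives

$$v^-+td\,T_{\min}\le w(t)\le v^++td\,T_{\max}.$$

Taking the largest component gives (11). ∎

For a given level $h$, call $g$ *$n$-admissible* if

$$g\le g^*\quad\text{and}\quad\Phi_n(g)\le4h.$$

Step 2 tests only the second condition. The next lemma shows that it also preserves the first.

**Lemma 2.** *Let $h\ge H$. Step 1 produces a $1$-admissible value. The update with index $n$ in Step 2 turns an $n$-admissible value into a $2n$-admissible one.*

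*Proof.* By (2),

$$q_i^k-g^*T_i^k\le v_i^*-\sum_jP_{ij}^kv_j^*\le h.$$

So the value $g$ in Step 1 is at most $g^*$. Its definition also gives $\Phi_1(g)\le h$.

Now let $g$ be $n$-admissible, and put $d=g^*-g\ge0$. By (11), (6) and (8),

$$d\le\frac{4h}{nT_{\min}}\le\frac32\,s_{2^b-1}. \tag{12}$$

Let $\lambda$ be the largest index with $s_\lambda\le d$. We claim that

$$\Phi_{2n}(g+s_\lambda)\le4h. \tag{13}$$

If $\lambda=0$, then $d<s_1$, and (11) gives $\Phi_{2n}(g)\le h+2ns_1T_{\max}=4h$.

If $\lambda\ge1$, then $d\le\frac32s_\lambda$, by the maximality of $\lambda$ or by (12). Hence $g+s_\lambda\ge\frac13g+\frac23g^*$. Lemma 1 gives

$$\Phi_{2n}(g+s_\lambda)\le2\,\Phi_n\big(\tfrac13g+\tfrac23g^*\big)\le2\big(\tfrac13\cdot4h+\tfrac23\,h\big)=4h.$$

This proves (13). The index $l$ selected in Step 2 therefore passes the test and satisfies $l\le\lambda$. In particular, $g+s_l\le g^*$. ∎

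Step 3 is Halpern's iteration [13], and the estimate of its increments below is the usual one [14, 7]. The usual argument bounds the iterates by means of a fixed point, but $F_g$ has none when $g\ne g^*$. Admissibility supplies the bound instead.

**Lemma 3.** *If $h\ge H$ and $g$ is $M$-admissible, the run succeeds.*

*Proof.* Suppose that $v^-\le x(t)\le w(t)$, as is true for $t=0$. Since $g\le g^*$,

$$v^-=F_{g^*}(v^-)\le F_g(x(t))\le w(t+1).$$

Also $v^-\le0\le w(t+1)$, so (9) gives $v^-\le x(t+1)\le w(t+1)$. The sequence $w(t)$ is nondecreasing, and $w(M)\le4h$. Consequently

$$\|x(t)\|\le4h,\qquad\|F_g(x(t))\|\le4h\qquad(0\le t<M).$$

Put $\beta_t=t/(t+2)$ and $\Delta_t=\|x(t)-x(t-1)\|$. We show that $\Delta_t\le8h/(t+2)$ for $1\le t\le M$. This holds for $t=1$. If it holds for some $t<M$, nonexpansiveness gives

$$\Delta_{t+1}\le\beta_t\Delta_t+4h(\beta_{t+1}-\beta_t)\le\frac{t+1}{t+3}\cdot\frac{8h}{t+2}+\frac{8h}{(t+2)(t+3)}=\frac{8h}{t+3}.$$

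Finally,

$$\|F_g(x(M-1))-x(M-1)\|\le4h(1-\beta_M)+\Delta_M\le\frac{16h}{M+2}<\varepsilon.\qquad∎$$

*Proof of Theorem 1.* By Lemmas 2 and 3, every run with $M\ge16H/\varepsilon$ succeeds. The first successful run therefore has $M=1$ or $M<32H/\varepsilon$. A run of length $M$ costs at most

$$1+2b(M-1)+M\le(2b+1)M$$

sweeps, and summing over the runs gives (10). The returned vector is $u$ if $M=1$. Otherwise it is within $4h=M\varepsilon/4<8H$ of $u$. ∎

*Proof of Theorem 2.* As in [9], we combine restarts with an error bound.

(a) Put $R_i^k=q_i^k-gT_i^k+\sum_jP_{ij}^kv_j-v_i$. For each policy $A$, consider the following linear inequalities in $(g,v)$:

$$R_i^k\le\eta\quad\text{for all }i,k,\qquad R_i^{A(i)}\ge-\eta\quad\text{for all }i. \tag{14}$$

A pair is an $\eta$-solution exactly when it satisfies (14) for some $A$. If (14) is inconsistent for $\eta=0$, Farkas' lemma shows that it is inconsistent for all small $\eta$. If it is consistent, we use Hoffman's theorem [15]: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.

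There are finitely many policies. Hence there is a $C$ such that, for all small $\eta$, every $\eta$-solution is within $C\eta$ of a solution of (2) in the maximum norm.

For large $r$, Theorem 1 thus applies to stage $r$ with $H\le2C\varepsilon_{r-1}=4C\varepsilon_r$. The stage takes at most $(2b+1)\max\{1,256C\}$ sweeps, and

$$\|v^{(r)}-v^{(r-1)}\|\le32C\varepsilon_r,\qquad|g^{(r)}-g^*|\le C\varepsilon_r.$$

The pairs therefore converge at the stated rate. By continuity, the limit solves (2).

(b) Let $(g,v)$ be an $\varepsilon$-solution, and put $e=v-v^*$. If $g\le g^*$, take $A$ attaining the maxima in (2). From $v\ge F_{g^*}(v)-\varepsilon$ we obtain

$$e\ge P^Ae-\varepsilon.$$

If $g\ge g^*$, take $A$ attaining the maxima in $F_g(v)$. From $v\le q^A-g^*T^A+P^Av+\varepsilon$ we obtain

$$e\le P^Ae+\varepsilon.$$

Iterate the relevant inequality up to the first passage from $i$ to $j$. In the first case $e_i\ge e_j-D\varepsilon$ for all $i,j$, and in the second $e_i\le e_j+D\varepsilon$ for all $i,j$. Either way $\operatorname{sp}e\le D\varepsilon$. So Theorem 1 applies to each stage $r\ge1$ with $H\le2D\varepsilon_r$. ∎

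## 6. MOTIVATING THE ITERATIVE SCHEME

The number $\Phi_n(g)$ is the greatest expected profit available in at most $n$ transitions, when time is charged at rate $g$ and the process may be stopped at will. At the correct charge $g^*$, this profit never exceeds $H$. An admissible charge may be too low, but the deficit produces only a bounded profit within $n$ transitions. That is all that $n$ anchored iterations require.

Doubling the horizon at most doubles the profit. By convexity, closing two thirds of the gap to $g^*$ compensates for this. The gap therefore has to be found only to within a constant factor. It matters only when it lies between multiples of $h/(nT_{\max})$ and $h/(nT_{\min})$, so there are $O(\log4\kappa)$ magnitudes to distinguish. Bisection among them takes $O(\log\log4\kappa)$ tests. Bisection on a geometric scale is a familiar device, used for instance by Hassin [16] for restricted shortest paths.

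Early corrections of $g$ use short horizons, and their costs form a geometric series. This is why no factor $\log(H/\varepsilon)$ appears in (10).

## 7. BOUNDS ON $g^*$

An $\varepsilon$-solution gives bounds of the kind introduced by Odoni [17] and Hastings [18]. Let $\pi$ be the equilibrium distribution of a subchain of some $P^A$. Its mean holding time is $T^\pi=\pi\cdot T^A$, and its gain rate is $g^\pi=\pi\cdot q^A/T^\pi$.

Multiplying $q^A-gT^A+P^Av-v\le\varepsilon$ by $\pi$ gives $g^\pi\le g+\varepsilon/T^\pi$. If $A$ attains the maxima in $F_g(v)$, then also $g^\pi\ge g-\varepsilon/T^\pi$. The case $\varepsilon=0$ shows that $g^*$ is the maximal gain rate.

For every subchain $\pi$ of a maximizing policy $A$, and every maximal-gain subchain $\pi^*$, it follows that

$$g-\frac{\varepsilon}{T^\pi}\le g^\pi\le g^*\le g+\frac{\varepsilon}{T^{\pi^*}}. \tag{15}$$

The errors are thus governed by equilibrium mean holding times, which may be far larger than $T_{\min}$. Since there are finitely many subchains, (15) also shows that the maximizing policies in Theorem 2 are maximal-gain for all large $r$.

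## 8. LEAST POSSIBLE NUMBER OF SWEEPS

Call a deterministic algorithm a *maximizing procedure* if it operates as follows. It is given $\varepsilon$, a bound $h$ on $\operatorname{sp}v^*$, and all the data except the transition probabilities. In each sweep it submits any pair $(g,v)$. For each state it is then shown one alternative attaining the maximum in (1), together with that alternative's entire row of transition probabilities. Ties may be broken in any manner. Computation between sweeps is free.

Our scheme with $u=0$ is a maximizing procedure. So are policy iteration with the test quantity (1) and exact policy evaluation, and searches on $g$ with value iteration inside. No linear span condition is imposed.

**Theorem 3.** *Let $\kappa\ge1$ and $h\ge28\varepsilon$. Suppose that a maximizing procedure finds an $\varepsilon$-solution of every unichain program, of any size, with $\operatorname{sp}v^*\le h$ and $T_{\max}/T_{\min}\le\kappa$. Then on some such program it uses more than*

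$$\frac{b(\kappa)\,h}{288\,\varepsilon}$$

*sweeps. By Theorem 1, $160\,b(\kappa)h/\varepsilon$ sweeps always suffice.*

The proof uses an adversary who fixes the data only as the sweeps demand, in the manner of [19]. Scale the rewards so that $\varepsilon=1$, and put $\kappa_p=(10\cdot2^p)^{2^p}$.

**Lemma 4.** *Let $m,p\ge1$ be integers. Every maximizing procedure limited to $pm$ sweeps fails to find a $1$-solution of some unichain program with $\operatorname{sp}v^*\le20m+8$ and $T_{\max}/T_{\min}\le\kappa_p$. For $p=1$, all holding times may be taken equal.*

*Proof.* Put $Q=pm$, $K=2^p$, $B=10K$ and $a=20m+6$. Adding idle sweeps if necessary, assume that exactly $Q$ are made.

*The data.* There are $K+1$ *types* of alternative, with rewards and holding times

$$q_0=-1,\quad T_0=1;\qquad q_l=4-l/K,\quad T_l=B^{K+1-l}\quad(1\le l\le K).$$

The states are a state $z$ and $K$ *pools*, each of $Q+1$ states. From $z$ there is an alternative leading to each other state, with reward $-a$ and holding time $1$. Each state of pool $\nu$ has $Q+2$ alternatives of each of the types $0,1,\dots,\nu$. One alternative of each type leads to $z$. The others are initially *open*, meaning that their destinations are undecided. The holding-time ratio is $B^K=\kappa_p$.

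Every pool state is initially *free*. To *close* a free state is to direct all its open alternatives to $z$.

*The answers.* The adversary keeps an interval $I$ of indices, initially $\{1,\dots,K\}$. Given a sweep $(g,v)$, it does the following in each pool $\nu\in I$.

1. It chooses a type $l\in\{0,\dots,\nu\}$ maximizing $q_l-gT_l$.
2. It closes a free state $s$ of the pool for which $v_s$ is largest.
3. In each remaining free state of the pool, it directs one open alternative of type $l$ to $s$.

It then reports, in every state, a best alternative among those already directed.

An alternative which is still open will eventually lead to $z$, to a state of its own pool which is now free, or to a mixture of these. In the first case it ties with an alternative directed at the outset. In the second, its test quantity is at most that of the alternative just directed to $s$. A mixture gives an average of the two. So the answers are true maximizers in the completed program.

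*At most two positive types are chosen in one sweep.* If $g\le0$, every pool chooses type $1$. Let $g>0$, and suppose that types $l\ge1$ and $l'\ge l+2$ are both chosen. Comparing $l$ with type $0$ gives $g(T_l-1)\le5$, so $gT_l\le10$. Comparing $l'$ with $l'-1$ gives $gT_{l'-1}>1/K$, so $gT_l>B/K=10$. This is a contradiction.

*Halving the interval.* At each sweep, put one *mark* on each positive type chosen. Divide the sweeps into $p$ blocks of $m$. After each block except the last, replace $I$ by whichever of its lower and upper halves carries fewer marks (either in case of a tie). Close all free states of the discarded pools.

A block adds at most $2m$ marks. By induction, $I$ carries at most $2m$ marks at the start of each block and at most $4m$ at its end.

*Two completions.* After the last block, $I=\{J,J+1\}$ for some $J$, and pool $J+1$ still has a free state $y$. For $c\in I$, take an open alternative of type $c$ at $y$. Let it move to $z$ with probability $1/(a+3)$ and otherwise stay at $y$. Call it the *loop*. Direct all other open alternatives to $z$. Both values of $c$ are consistent with all the answers.

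Apart from the loop, successive moves within a pool use alternatives directed at successively earlier sweeps. Thus every policy reaches $z$ from every state, and the program is unichain.

An excursion from $z$ back to $z$ contains at most $4m+1$ moves of types greater than $c$. To see this, suppose that it enters pool $\nu$, and let $I'$ be the last value of $I$ containing $\nu$. Then $I'$ contains $c$, and hence every $l$ with $c<l\le\nu$. Moves of these types within the pool were directed at distinct sweeps, no later than the end of the block belonging to $I'$. They correspond to distinct marks on $I'$, so there are at most $4m$ of them. The final move to $z$ adds at most one.

*No $g$ serves both completions.* Let $(g,v)$ be a $1$-solution. Sum its defining inequalities over an excursion and take expectations. The terms in $v$ cancel, leaving

$$E\sum(q-gT-1)\le0\quad\text{for every policy}, \tag{16a}$$

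$$E\sum(q-gT+1)\ge0\quad\text{for some policy}. \tag{16b}$$

Suppose that $gT_c\le1$. For the policy which goes to $y$ and uses the loop, the left side of (16a) is

$$(-a-g-1)+(a+3)(q_c-gT_c-1)\ge-a-2+(a+3)>0,$$

which is impossible.

Suppose that $gT_c\ge5$. In (16b) the first move contributes less than $1-a$. Moves of types at most $c$ contribute at most $0$, and all others contribute at most $5$ each. The sum is therefore less than $1-a+5(4m+1)=0$, which is also impossible. Hence

$$1<gT_c<5. \tag{17}$$

Since $T_J\ge20\,T_{J+1}$, no $g$ satisfies (17) for both values of $c$. The procedure gives the same output on the two programs, so it fails on one.

*The span.* By (17), $0<g^*<1/4$. Normalize $v_z^*=0$. The type $0$ alternatives leading to $z$, and the alternatives leaving $z$, give

$$-1-g^*\le v_i^*\le a+g^*.$$

So $\operatorname{sp}v^*\le a+2=20m+8$.

*Equal holding times.* For $p=1$, we may instead use one pool and one type, with reward $4$ and holding time $1$, and put $a=4(m+1)$. Answer the $m$ sweeps as before, and complete the program either with the loop or without it.

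With the loop, (16a) forces $g>1$ as above. Without it, each excursion has total reward at most $0$, so (16b) forces $g\le1$. In both programs $g^*\le4$, and with $v_z^*=0$ every pool state satisfies $0\le4-g^*\le v_i^*\le a+g^*\le4m+8$. ∎

*Proof of Theorem 3.* With $\varepsilon=1$, take $m=\lfloor(h-8)/20\rfloor\ge1$. Then $h<20m+28\le48m$. Let $p$ be the largest positive integer with $\kappa_p\le\kappa$. If there is none, take $p=1$ and use equal holding times. In either case

$$4\kappa<4\kappa_{p+1}\le2^{(p+5)2^{p+1}}\le(3/2)^{2^{2p+4}},$$

so $b\le2p+4\le6p$. By Lemma 4, more than $pm\ge bh/288$ sweeps are needed. ∎

The maximization in (3) differs from that in (1), so Theorem 3 does not cover every conceivable use of the map $S$. Consider therefore a second kind of sweep. The procedure submits $v$ and receives the sums $\sum_jP_{ij}^kv_j$ for *all* $i$ and $k$, though not the rows themselves. Both $S(v)$ and $F_g(v)$, for every $g$, can be computed from this information.

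**Theorem 4.** *Let $Q\ge1$ and $K=2(4Q)^Q$. Every deterministic procedure limited to $Q$ sweeps of the second kind fails to find an $\varepsilon$-solution of some unichain program with $\operatorname{sp}v^*\le16\varepsilon$ and $\kappa=1+16^K$. Thus, at this fixed relative accuracy, the worst-case number of sweeps grows at least in proportion to $\log\log\kappa/\log\log\log\kappa$.*

*Proof.* Let $\varepsilon=1$, and take states $z,1,\dots,K$. State $z$ has one alternative, with reward $-8$, holding time $1$, and an unknown distribution $\mu$ on $\{1,\dots,K\}$. State $l$ has two alternatives, both leading to $z$. One has reward $0$ and holding time $1$. The other has reward $16$ and holding time $1+16^l$.

Add the residual at $z$ to the $\mu$-average of the other residuals. This shows that a $1$-solution satisfies

$$\Big|\sum_l\mu_l\max\{0,\,16-16^lg\}-8-2g\Big|\le2.$$

Suppose that $\mu_c\ge3/4$. The expression between the bars exceeds $3$ if $16^cg\le1$, and is below $-4$ if $16^cg\ge16$. Hence

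$$16^{-c}<g<16^{1-c}. \tag{18}$$

These intervals are disjoint for distinct $c$. Also $0<g^*<1$ and $-g^*\le v_l^*-v_z^*\le16-g^*$, so $\operatorname{sp}v^*\le16$.

Put $\delta=1/(4Q)$. We show that the sweeps can be answered so that, after $t\le Q$ of them, at least $K\delta^t$ indices $c$ survive. Each survivor has a distribution $\mu^c$ which is consistent with all the answers and satisfies $\mu_c^c\ge(1-\delta)^t$. For $t=0$, take the point masses.

Given the next vector $v$, only $\mu\cdot v$ has to be decided. If the numbers $y_c=\mu^c\cdot v$ all agree, report their common value. Otherwise, rescale them affinely so that the least is $0$ and the greatest is $1$.

Replace $\mu^c$ by $(1-\delta)\mu^c+\delta\sigma$, where $\sigma$ is a mixture of two surviving distributions attaining these extremes. This preserves the earlier answers. By the choice of $\sigma$, it can produce any new answer in

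$$[(1-\delta)y_c,\ (1-\delta)y_c+\delta].$$

Each such interval contains one of the points $\delta,2\delta,\dots,1$. Some point therefore lies in at least a fraction $\delta$ of the intervals. Report that point, on the original scale, and retain those indices.

After $Q$ sweeps at least two indices survive, each with $\mu_c^c\ge(1-\delta)^Q\ge3/4$. By (18), the output is wrong for one of them. The last assertion follows because $\log\log\kappa$ is of order $Q\log Q$ as $Q\to\infty$. ∎

For maximizing procedures, Theorems 1 and 3 determine the worst-case number of sweeps up to an absolute constant. Whether the full product $(H/\varepsilon)\log\log4\kappa$ is also necessary for sweeps of the second kind, or for randomized procedures, is not decided here.

## REFERENCES

1. W. S. Jewell, Markov-renewal programming, I and II, *Operations Res.* **11** (1963), 938–971.
2. P. J. Schweitzer, Iterative solution of the functional equations of undiscounted Markov renewal programming, *J. Math. Anal. Appl.* **34** (1971), 495–501.
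3. D. J. White, Dynamic programming, Markov chains, and the method of successive approximations, *J. Math. Anal. Appl.* **6** (1963), 373–376.
4. L. Platzman, Improved conditions for convergence in undiscounted Markov renewal programming, *Operations Res.* **25** (1977), 529–533.
5. P. J. Schweitzer and A. Federgruen, The asymptotic behavior of undiscounted value iteration in Markov decision problems, *Math. Oper. Res.* **2** (1977), 360–381.
6. P. J. Schweitzer and A. Federgruen, Geometric convergence of value-iteration in multichain Markov decision problems, *Adv. Appl. Probab.* **11** (1979), 188–217.
7. J. Lee and E. K. Ryu, Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes, arXiv:2504.09913 (2025).
8. M. Zurek and Y. Chen, Faster fixed-point methods for multichain MDPs, arXiv:2506.20910 (2025).
9. M. Zurek and Y. Chen, Optimal model-free learning in average-reward MDPs via Bellman sharpness, arXiv:2612.02786 (2026).
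10. H. Yu, Y. Wan, and R. S. Sutton, Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration, arXiv:2512.06218 (2025).
11. D. P. Bertsekas, A new value iteration method for the average cost dynamic programming problem, *SIAM J. Control Optim.* **36** (1998), 742–759.
12. R. Uribe Muriel, F. Lozano, and C. Anderson, Optimal nudging: Solving average-reward semi-Markov decision processes as a minimal sequence of cumulative tasks, arXiv:1504.05122 (2015).
13. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.
14. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27** (2017), 640–660.
15. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
16. R. Hassin, Approximation schemes for the restricted shortest path problem, *Math. Oper. Res.* **17** (1992), 36–42.
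17. A. R. Odoni, On finding the maximal gain for Markov decision processes, *Operations Res.* **17** (1969), 857–860.
18. N. A. J. Hastings, Bounds on the gain of a Markov decision process, *Operations Res.* **19** (1971), 240–244.
19. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
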